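# How Far Can Local Directions Improve Local Coordinate Coding?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu and Zhang (2010) add the features $\gamma_v(x)(x-v)$ to Local Coordinate Coding (LCC) and obtain third order approximation on nearly flat manifolds. This paper asks how high an order the same features can guarantee on a curved manifold, when the weights are free and the code is only known to be sparse, local, stable and exact. We show that the largest order over $m$-dimensional manifolds in $\mathbb R^d$ grows like $d^{1/\lceil m/2\rceil}$, and we find it exactly for curves and surfaces. By comparison, LCC with or without tangent directions is limited to $d^{1/m}$. For $m\ge2$ the optimal growth is attained by products of two curved manifolds, on which LCC stays at order two while the extended features reach arbitrarily high order. The matching upper bound comes from a reduction to Padé approximation of the exponential function.

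## 1. Introduction

We consider the approximation of a smooth function $f$ on an $m$-dimensional manifold $\mathcal M\subset\mathbb R^d$ by a linear model on features computed without labels. Local Coordinate Coding (Yu et al., 2009) writes each point $x$ as an affine combination of nearby anchor points $v$ and uses the coefficients $\gamma_v(x)$ as features. With anchors at spacing $\epsilon$, its error is $O(\epsilon^2)$.

Yu and Zhang (2010) append the vectors $\gamma_v(x)(x-v)$ and give them the weights $0.5\nabla f(v)$. This yields third order error when the manifold is close to flat. They then reduce the new features to tangent directions, and leave open what can be gained over LCC far from the flat case.

Their bound contains an unused freedom. The data determine $f$ only on $\mathcal M$, so the normal component of $\nabla f(v)$ is arbitrary, and a trained model may choose it in any way. *What order does the best choice achieve, and on which manifolds is that order largest?*

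The closest earlier results say that orders add. If a code reproduces polynomials of degree $k$ and is multiplied by local polynomials of degree $l$, one obtains order $k+l+1$. This is known for quasi-interpolation (Han, 2003; Guessab et al., 2006; Kraaijpoel & van Leeuwen, 2010) and for generalized finite elements (Anitescu & Banerjee, 2011). High order methods on manifolds likewise raise the polynomial degree (Sober et al., 2021; Hangelbroek et al., 2024).

We keep both ambient degrees equal to one and show that the additive rule can be far from the truth. On a product manifold with coordinates $(s,t)$, no ambient affine function matches $st$ to second order, so the rule suggests order three. Yet the order can be arbitrarily large, because the code can resolve one factor while the local directions resolve the other. Our main result is that, up to a factor depending only on $m$, no geometry does better than such a splitting. In particular, parity matters. A dimension count allows order $d^{2/m}$, which is correct for even $m$, but for odd $m$ the answer is $d^{2/(m+1)}$.

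Section 2 defines the order and gives the basic bounds. Section 3 contains the main results. Section 4 shows that local PCA finds the directions that are needed. Section 5 gives examples, and Section 6 discusses limitations. The proofs are in the appendix.

## 2. Local Coordinate Coding and its Order

Throughout, $\mathcal M\subset\mathbb R^d$ is a compact connected real analytic submanifold of dimension $m\ge1$. Boundary and corners are allowed, with charts that extend analytically across them. The norm $\|f\|_{C^p}$ is taken in a fixed finite atlas. We write $V$ for the space of affine functions on $\mathbb R^d$ restricted to $\mathcal M$, so that $\dim V\le d+1$.

As in (Yu et al., 2009), a coordinate coding $(\gamma,C)$ consists of a finite anchor set $C$ and real coefficients with $\sum_{v\in C}\gamma_v(x)=1$. Its reconstruction is $h_{\gamma,C}(x)=\sum_v\gamma_v(x)v$. An anchor is *active* at $x$ if $\gamma_v(x)\neq0$.

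**Definition 2.1 (Admissible Coding)** *A coding is $(\epsilon,\Lambda)$-admissible if $C\subset\mathcal M$, $|C|\le\Lambda\epsilon^{-m}$, and for every $x\in\mathcal M$:*

1. *$h_{\gamma,C}(x)=x$ and $\sum_v|\gamma_v(x)|\le\Lambda$;*
2. *the active anchors are affinely independent and lie within distance $\epsilon$ of $x$.*

Curvature does not obstruct these conditions. The next lemma uses the norming set argument of Jetter et al. (1999); see Hangelbroek et al. (2024) for algebraic manifolds.

**Lemma 2.1 (Existence)** *There is $c>0$ such that, for $0<\epsilon\le1$, every finite $c\epsilon$-dense set $C\subset\mathcal M$ carries a coding that satisfies conditions 1 and 2 with $\Lambda=2$.*

A *scheme with $r$ directions* assigns to each anchor a subspace $U_v\subset\mathbb R^d$ of dimension at most $r$, independently of $f$. Its predictors are
$$\sum_{v\in C}\gamma_v(x)\big(w_v+g_v^\top(x-v)\big),\qquad w_v\in\mathbb R,\quad g_v\in U_v .$$
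LCC has $U_v=0$. LCC with tangents takes $U_v$ to be the tangent space. *Extended LCC* has $U_v=\mathbb R^d$.

**Definition 2.2 (Order)** *A scheme has order $p\in\{1,2,\dots\}$ on $\mathcal M$ if for each $\Lambda$ there is $K$ with the following property. For all $\epsilon\le1$, all $(\epsilon,\Lambda)$-admissible codings and all $f\in C^p(\mathcal M)$, some predictor has uniform error at most $K\epsilon^p\|f\|_{C^p}$.*

*We write $p(\mathcal M)$ for the largest order of extended LCC, and $p^*(m,d)$ for the maximum of $p(\mathcal M)$ over $m$-dimensional $\mathcal M\subset\mathbb R^d$.*

Thus order $p$ means that the scheme attains the classical rate $|C|^{-p/m}$ for $C^p$ functions. The weights may depend on the coding and may be arbitrarily large. An elementary count gives a first limit.

**Lemma 2.2 (Dimension Count)** *If a scheme with $r$ directions has order $p$, then*
$$\binom{m+p-1}{m}\le(d+1)(r+1).$$

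For fixed $m$, this limits LCC and LCC with tangents to order $O(d^{1/m})$. It limits extended LCC to $O(d^{2/m})$. Our positive results all use the following observation.

**Lemma 2.3 (Two-sided Approximation)** *Suppose that affine functions $a_v$ and $b_x$, indexed by $v,x\in\mathcal M$, satisfy*
$$b_x(x)=f(x),\qquad\|\nabla b_x\|\le\alpha,\qquad|a_v(x)-b_x(v)|\le\nu\|x-v\|^p .$$
*Then for every coordinate coding with $C\subset\mathcal M$ and every $x\in\mathcal M$,*
$$\Big|f(x)-\sum_v\gamma_v(x)a_v(x)\Big|\le\alpha\|x-h_{\gamma,C}(x)\|+\nu\sum_v|\gamma_v(x)|\,\|x-v\|^p. \tag{1}$$

The third order bound of Yu and Zhang is the case $a_v(x)=b_v(x)=f(v)+0.5\nabla f(v)^\top(x-v)$. The improvement below comes from giving $a$ and $b$ different tasks.

## 3. Data Manifolds

We borrow a term from the theory of free maps (Gromov, 1986).

**Definition 3.1 (Free Manifold)** *A manifold is $k$-free if, at every point, each Taylor polynomial of degree $k$ in local coordinates is the Taylor polynomial of some element of $V$.*

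The basic example is the Veronese patch $\mathcal V_{m,k}$, the image of $[0,1]^m$ under all monomials of degrees $1,\dots,k$. It lies in dimension $\binom{m+k}{m}-1$.

**Theorem 3.1 (Products)** *Let $\mathcal M=\mathcal M_1\times\mathcal M_2\subset\mathbb R^{d_1}\times\mathbb R^{d_2}$, where the factors are $k$-free and have dimensions $m_1,m_2\ge1$. Let $p=k+1$. If $k$ is odd, we may also take $p=k+2$.*

*(a) For every $f\in C^p(\mathcal M)$ there are affine functions $a_v(x)=f(v)+g_v^\top(x-v)$, independent of the coding, for which (1) holds with $\alpha,\nu,\|g_v\|\le K\|f\|_{C^p}$. Here $K$ depends only on $\mathcal M$ and $p$. In particular, extended LCC has order $p$.*

*(b) There is a smooth $f$ such that, for each $\Lambda$, all small $\epsilon$ and every $(\epsilon,\Lambda)$-admissible coding, every LCC predictor has uniform error at least $c\epsilon^2$, where $c=c(\mathcal M,\Lambda)>0$.*

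The gap between the two orders is therefore unbounded. The idea of the proof is to evaluate $f$ at the mixed point $(v_1,x_2)$. This value is nearly affine in $x$ for fixed $v$, and nearly affine in $v$ for fixed $x$.

To bound the order from above, we use the least space of de Boor and Ron (1990).

**Definition 3.2 (Padé Order)** *Fix a chart centered at an interior point of $\mathcal M$. Let $W_j$ consist of the degree $j$ Taylor terms of those $u\in V$ that vanish to order at least $j$ there, and let $W=\bigoplus_jW_j$. For $\xi\in\mathbb R^m\setminus\{0\}$, let $N(W,\xi)$ be the largest $N$ such that*
$$P(t)-e^{\xi^\top t}Q(t)=O(\|t\|^N)\quad\text{for some }P,Q\in W\text{ with }Q(0)=1 .$$

The space $W$ contains the polynomials of degree at most one, and $\dim W=\dim V$. The following fact is known (Izumi, 2011), and we include its short proof.

**Lemma 3.1 (Regular Points)** *On a dense open subset of $\mathcal M$, the space $W$ is closed under differentiation.*

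**Theorem 3.2 (Padé Barrier)** *At any interior point where $W$ is closed under differentiation, $p(\mathcal M)\le N(W,\xi)$ for every $\xi\ne0$.*

On a flat manifold the best approximant is $(1+0.5\,\xi^\top t)/(1-0.5\,\xi^\top t)$. This explains the coefficient $0.5$ of Yu and Zhang, and it shows that no choice of weights improves their order three there. In general, the theorem reduces the upper bound to algebra.

**Lemma 3.2 (Padé Order and Dimension)** *Let $W\ni1$ be a finite dimensional graded space of polynomials in $m$ variables that is closed under differentiation. Put $n=\lceil m/2\rceil$.*

*(a) $N(W,\xi)$ is odd. If all elements of $W$ have degree at most $k$, then $N(W,\xi)\le2k+1$.*

*(b) If $\dim W<\binom{j+n}{n}$, then $N(W,\xi)\le(m+1)j$ for some $\xi\ne0$.*

*(c) If $m=2$ and $N(W,\xi)\ge2\rho+1\ge3$ for all $\xi\neq0$, then $\dim W\ge\min\{4\rho-1,\binom{\rho+2}{2}\}$.*

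The parity in (b) has a geometric source. If $W$ is small, the differential operators that annihilate it include low degree ones whose symbols cut out a cone of dimension $n-1$. Since $2(n-1)<m$, this cone misses a generic translate of itself.

We can now state the main result.

**Theorem 3.3 (Largest Order)** *Let $d\ge m$ and $n=\lceil m/2\rceil$. Then*
$$\big(n!\,d/2\big)^{1/n}-n\ \le\ p^*(m,d)\ \le\ (m+1)\big(n!\,(d+1)\big)^{1/n}.$$
*Moreover, $p^*(1,d)=2d+1$ and $p^*(2,d)=2\rho+1$, where $\rho$ is the largest integer with*
$$\min\{4\rho-2,\ \rho(\rho+3)/2\}\le d .$$

## 4. Algorithm

The weights in Theorem 3.1 use the product structure, but the features do not. The procedure of Yu and Zhang needs only an exact code and enough principal components.

- Choose a $c\epsilon$-dense set of $O(\epsilon^{-m})$ anchors on $\mathcal M$.
- For each $x$, minimize $\sum_v|\gamma_v|$ over the anchors within distance $\epsilon$, subject to $\sum_v\gamma_v=1$ and $\sum_v\gamma_vv=x$. Take a basic solution of this linear program.
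- Let $U_v$ be the top $r$-dimensional uncentered principal subspace of the vectors $\gamma_v(x)(x-v)$, with $x$ ranging over an unlabeled sample $X\subset\mathcal M$.
- Fit a linear model on the codes and the projected vectors.

**Corollary 4.1 (Local PCA)** *In the setting of Theorem 3.1, suppose that $r=d$ or that*
$$r\ge\binom{m_1+p-1}{m_1}+\binom{m_2+p-1}{m_2}-2 .$$
*Then for every $f\in C^p(\mathcal M)$, some predictor has root mean square error at most $K\epsilon^p\|f\|_{C^p}$ on $X$. The constant $K$ does not depend on $X$.*

For large $p$ this is many more than $m$ components. The additional components capture normal directions. By Lemma 2.2, no bounded number of directions can reach the growth in Theorem 3.3 when $m\ge2$.

## 5. Examples

### 5.1. Two Moving Patterns

Take a real trigonometric polynomial of degree $J$ whose Fourier coefficients at frequencies $1,\dots,J$ are nonzero. Sample its translates at $2J+1$ equally spaced pixels. The resulting vectors form a closed curve, on which $V$ consists of all trigonometric polynomials of degree at most $J$ in the shift. These are the solutions of a differential equation of order $2J+1$, so the curve is $2J$-free.

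Two such patterns moving independently in separate windows form a torus. To reach uniform error $\delta$ on smooth targets with admissible codes, LCC needs anchors at spacing $O(\delta^{1/2})$, hence $\Omega(\delta^{-1})$ of them. The third order bound for extended LCC gives $O(\delta^{-2/3})$ anchors. Theorem 3.1 shows that the same features need only $O(\delta^{-2/(2J+1)})$.

### 5.2. Surfaces

Table 1 lists the largest orders for $m=2$. The first two rows come from Lemma 2.2. The first row is attained on Veronese patches, by Lemma 2.3 with $a_v=f(v)$ and $b_x$ the Taylor polynomial of $f$ at $x$. The last row is Theorem 3.3.

*Table 1. Largest order over surfaces in $\mathbb R^d$.*

| $d$ | 2 | 5 | 14 | 18 | 100 | 512 |
|---|---|---|---|---|---|---|
| LCC (exact) | 2 | 3 | 5 | 5 | 13 | 31 |
| LCC with tangents (upper bound) | 3 | 5 | 9 | 10 | 24 | 54 |
| Extended LCC (exact) | 3 | 5 | 9 | 11 | 51 | 257 |

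Veronese patches need the fewest ambient dimensions up to order 9, where products of curves tie with them. From order 11 on, products are strictly better.

## 6. Discussions

Local directions can do much more than add one order to LCC. The code and the directions can each resolve half of the intrinsic coordinates, and Theorem 3.3 shows that no geometry gives a better exponent.

The large gain is a property of structured data. If at some point no nonzero element of $V$ vanishes to order $k+1$, then Lemma 3.1, Theorem 3.2 and Lemma 3.2(a) give $p(\mathcal M)\le2k+1$. A generic embedding has this property once $\binom{m+k}{m}\ge d+1$, so its order is $O(d^{1/m})$.

Our results concern noiseless approximation as $\epsilon\to0$. The constants depend on the manifold, and we make no empirical claim. The upper bound concerns what is guaranteed for all admissible codes and all $C^p$ targets, so a specially designed code may do better. For $m\ge3$ we determine the exponent of $d$ but not the leading constant.

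## A. Proofs

The letters $c$ and $K$ denote positive constants that do not depend on $\epsilon$ and may change from line to line. We often use that all norms on polynomials of bounded degree are equivalent.

### A.1. Proof of Lemma 2.1

Fix a norm on $V$. By analyticity, a nonzero $u\in V$ vanishes to finite order at each point. By compactness, there is $b\ge1$ such that $\max_{|\alpha|\le b}|\partial^\alpha u(t)|\ge c\|u\|$ for all $u\in V$, uniformly over the charts.

Let $t$ be the coordinate of $x$. Take $\delta$ to be a small fixed multiple of $\epsilon$, so that the cube $t+\delta[0,1]^m$ lies in a chart and its image has diameter at most $\epsilon$. At the boundary we use charts on $[0,\infty)^m$.

The degree $b$ Taylor polynomial of $y\mapsto u(t+\delta y)$ has norm at least $c\delta^b\|u\|$. The remainder has $C^1$ norm at most $K\delta^{b+1}\|u\|$ on the unit cube. Hence $\sup\|\nabla_yu\|\le K\sup|u|$ on that cube. If $C$ is $c\epsilon$-dense with $c$ small enough, it follows that
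$$|u(x)|\le2\max_v|u(v)|\qquad(u\in V),$$
where $v$ ranges over the anchors in the image of the cube.

The Hahn–Banach theorem gives coefficients on these anchors with $\sum|\gamma_v|\le2$ and $\sum\gamma_vu(v)=u(x)$ for all $u\in V$. If the active anchors are affinely dependent, move $\gamma$ along a dependence, in a direction that does not increase $\sum|\gamma_v|$, until a coefficient vanishes. Repeating this gives condition 2. ∎

### A.2. Proof of Lemma 2.2

Fix a cube in an interior chart, and take any admissible coding with small $\epsilon$. The cube contains at least $c\epsilon^{-m}$ disjoint cubes of side $\epsilon$. Each anchor is active on at most $K$ of them. So one such cube $\Omega$ involves at most $K$ anchors.

Some active set therefore occurs on a subset of $\Omega$ whose closure $E$ has measure at least $c\epsilon^m$. On this subset the $\gamma_v(x)$ are barycentric coordinates, so they are affine in $x$. Every predictor thus agrees there with a member of one space $\mathcal F$ of continuous functions, where $\dim\mathcal F\le(d+1)(r+1)$. By continuity, an error bound for that member extends to $E$.

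Suppose that $\binom{m+p-1}{m}>(d+1)(r+1)$. Rescale $\Omega=t_0+\epsilon[0,1]^m$ to the unit cube. There is a polynomial $T$ of degree less than $p$, with unit coefficient norm, that is orthogonal to $\mathcal F$ in $L^2(E)$. The rescaled $E$ has measure at least $c$, so the Remez inequality gives $\|T\|_{L^2(E)}\ge c$.

The function $\epsilon^{p-1}T((t-t_0)/\epsilon)$, multiplied by a fixed cutoff, has bounded $C^p$ norm. Every predictor has error at least $c\epsilon^{p-1}$ on it, which excludes order $p$. ∎

### A.3. Proof of Lemma 2.3

Since $b_x$ is affine, $\sum_v\gamma_v(x)b_x(v)=b_x(h_{\gamma,C}(x))$. Hence
$$f(x)-\sum_v\gamma_v(x)a_v(x)=b_x(x)-b_x(h_{\gamma,C}(x))+\sum_v\gamma_v(x)\big(b_x(v)-a_v(x)\big),$$
and (1) follows. ∎

### A.4. Proof of Theorem 3.1

(a) Normalize $\|f\|_{C^p}=1$. For $y\in\mathcal M_i$ and a function $u$ on $\mathcal M_i$, let $T^i_yu$ be the affine function of least coefficient norm that has the same $k$-jet as $u$ at $y$. The jet map is onto at every point. So $T^i_yu$ is linear in the jet, with coefficients that are smooth in $y$. Define
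$$a_v(x)=T^2_{v_2}[f(v_1,\cdot)](x_2),\qquad b_x(v)=T^1_{x_1}[f(\cdot,x_2)](v_1).$$
These affine functions have bounded coefficients, and $a_v(v)=b_v(v)=f(v)$. By Taylor's theorem, both $a_v(x)$ and $b_x(v)$ equal $f(v_1,x_2)+O(\|x-v\|^{k+1})$. Lemma 2.3 gives the case $p=k+1$.

Now let $k$ be odd and $p=k+2$. Put $D(v,x)=a_v(x)-b_x(v)$. Keeping one more Taylor term gives, in local coordinates,
$$D(v,x)=H_v(x-v)+O(\|x-v\|^{k+2}).$$
Here $H_v$ is a form of degree $k+1$. Its coefficients are smooth linear combinations of the derivatives of $f$ at $v$ of order at most $k+1$, so they are Lipschitz in $v$. Since $k+1$ is even, $D(v,x)-D(x,v)=O(\|x-v\|^{k+2})$. For distant points this estimate holds by boundedness.

The averages $\bar a_v=(a_v+b_v)/2$ satisfy
$$\bar a_v(x)-\bar a_x(v)=\tfrac12\big(D(v,x)-D(x,v)\big).$$
Apply Lemma 2.3 with $\bar a$ in both roles.

(b) Take a product chart $(s,t)$ and a smooth $f$ equal to $s_1t_1$ on a fixed cube. Let $E\subset\Omega$ be as in A.2, with relative measure $\delta\ge c$. The member of $\mathcal F$ that corresponds to an LCC predictor is ambient affine, so it has the form $u_1(s)+u_2(t)$.

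By two applications of the Cauchy–Schwarz inequality, the quadruples $(s,s',t,t')$ with $\{s,s'\}\times\{t,t'\}\subset E$ have relative measure at least $\delta^4$. One of them therefore has $|s_1-s_1'|\ge\delta^4\epsilon/8$ and $|t_1-t_1'|\ge\delta^4\epsilon/8$. The alternating sum over its four corners vanishes for $u_1(s)+u_2(t)$, and it equals $(s_1-s_1')(t_1-t_1')$ for $f$. So the error is at least $c\epsilon^2$. ∎

### A.5. Proof of Lemma 3.1

Let $V_j(t)\subset V$ consist of the functions that vanish to order at least $j$ at $t$. This is the kernel of a matrix that is analytic in $t$, and it is zero for $j>b$ by A.1. On a dense open set, all these kernels have locally constant dimension.

At a point $t_0$ of this set, any $u\in V_j(t_0)$ extends to a smooth family $u_t\in V_j(t)$. Differentiate the identities $(\partial^\alpha u_t)(t)=0$, $|\alpha|<j$, with respect to $t_l$. This gives $\dot u\in V$ with
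$$\partial^\alpha\dot u(t_0)=-\partial^\alpha\partial_lu(t_0)\qquad(|\alpha|<j).$$
So $-\dot u\in V_{j-1}(t_0)$, and its degree $j-1$ term is $\partial_l$ of the degree $j$ term of $u$. ∎

### A.6. Proof of Lemma 3.2

Let $I=\{A\in\mathbb R[\eta]:A(\partial)W=0\}$, which is a homogeneous ideal. We first show that
$$N(W,\xi)\le N\iff A(\eta)+A'(\xi-\eta)=1\ \text{ for some }A,A'\in I\text{ of degree}\le N. \tag{2}$$
Pair polynomials $A$ of degree at most $N$ with $N$-jets $u$ by $(A(\partial)u)(0)$. Since $W$ is closed under differentiation, the annihilator of its jets consists of the elements of $I$ of degree at most $N$. The annihilator of the jets of $e^{\xi^\top t}W$ consists of their shifts $A(\eta-\xi)$. By homogeneity of $I$, these are the polynomials $A'(\xi-\eta)$ with $A'\in I$ of degree at most $N$.

The left side of (2) says that every jet common to the two spaces has zero constant term. This means that $1$ lies in the sum of the two annihilators, which proves (2).

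(a) Let $P,Q$ be univariate, of degree at most $k$, and not both zero. Then $P(\theta)-e^\theta Q(\theta)$ is a nonzero solution of $\partial^{k+1}(\partial-1)^{k+1}u=0$. Hence
$$P(\theta)-e^\theta Q(\theta)\ \text{ vanishes at }0\text{ to order at most }2k+1. \tag{3}$$
Restricting to a line on which $\xi^\top t\not\equiv0$ gives $N(W,\xi)\le2k+1$.

Clearly $N=N(W,\xi)\ge1$. Let $P,Q$ attain it, so that $P(0)=Q(0)=1$. Put $E(t)=e^{-\xi^\top t/2}P(t)-e^{\xi^\top t/2}Q(t)$. If $N$ were even, then
$$E(t)-E(-t)=e^{-\xi^\top t/2}\big(P(t)+Q(-t)\big)-e^{\xi^\top t/2}\big(Q(t)+P(-t)\big)$$
would be $O(\|t\|^{N+1})$. Both brackets lie in $W$ and equal $2$ at the origin. This contradicts the maximality of $N$.

(b) We pass from a distance inequality to a degree bound, following the strategy of Brownawell (1987). We use the theorem of Briançon and Skoda (1974) in this form: *if $g,F_1,\dots,F_s$ are holomorphic near $0\in\mathbb C^D$ and $|g|\le K\max_l|F_l|$ there, then the germ $g^D$ lies in the ideal generated by the $F_l$.*

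Complexify $I$. Its degree $i$ part has codimension $\dim W_i$ among forms of degree $i$. Since $\sum_{i=0}^j\binom{i+n-1}{n-1}=\binom{j+n}{n}$, there is $i$ with $1\le i\le j$ and
$$\dim W_i<\binom{i+n-1}{n-1}.$$
Thus for any independent linear forms $y_1,\dots,y_n$ in $\eta$, the ideal $I$ contains a nonzero form of degree $i$ in these forms alone. After an arbitrarily small linear change among the $y$'s and a rescaling, this form is monic of degree $i$ in $y_n$.

The $n$-tuples that admit such a monic form are therefore dense. They are the projection of an algebraic set, so by Chevalley's theorem they contain a nonempty Zariski open set. Consequently, for a generic basis $y_1,\dots,y_m$, there are forms
$$F_l(y_1,\dots,y_{n-1},y_l)\in I\qquad(n\le l\le m)$$
of degree $i$, with $F_l$ monic of degree $i$ in $y_l$.

Their common zero set $Z\subset\mathbb C^m$ is a cone of dimension $n-1$. Moving each $y_l$, $l\ge n$, to the nearest root of $F_l$ shows that
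$$\operatorname{dist}(\eta,Z)^i\le K\max_l|F_l(\eta)|.$$
The Zariski closure $Y$ of $Z+Z$ is a cone of dimension at most $2(n-1)<m$. Choose a real $\xi\notin Y$. For all $(\eta,w)\in\mathbb C^{m+1}$,
$$|w|\operatorname{dist}(\xi,Y)\le\operatorname{dist}(\eta,Z)+\operatorname{dist}(w\xi-\eta,Z).$$
Hence $|w|^i\le K\max_l\{|F_l(\eta)|,|F_l(w\xi-\eta)|\}$.

By the Briançon–Skoda theorem, $w^{(m+1)i}$ is a combination of the forms $F_l(\eta)$ and $F_l(w\xi-\eta)$ with holomorphic coefficients. Take the homogeneous part of degree $(m+1)i$, set $w=1$, and take real parts of the coefficients. This gives the right side of (2) with $N=(m+1)i\le(m+1)j$.

(c) For each nonzero $W_j$, the Wronskian of a dehomogenized basis is a nonzero polynomial. So for all but finitely many directions $\xi$, no nonzero element of $W_j$ is divisible by $(\xi^\top t)^{\dim W_j}$. Choose $\xi$ that works for every $j$, and use scalar coordinates $(s,t)$ in which this linear form is $t$. Then
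$$W_j\text{ contains a nonzero multiple of }t^i\ \Longrightarrow\ \dim W_j\ge i+1. \tag{4}$$

Let $P-e^tQ$ vanish to order at least $N=2\rho+1$, with $P,Q\in W$ and $Q(0)=1$. Discard all terms of degree at least $N$ from $P$ and $Q$. Then subtract the degree $N-1$ part of $Q$ from both. The vanishing is preserved, and now $\deg P\le N-1$ and $\deg Q\le N-2$.

Let $s^l$ be the highest power of $s$ that occurs in $P$ or $Q$. Let $P_l(t)$ and $Q_l(t)$ be its coefficients, and let $i$ be the larger of their degrees. Then $P_l-e^tQ_l=O(t^{N-l})$, and (3) gives $N-l\le2i+1$. If $i=0$, then $l=N-1$, which forces $Q_l=0$ and then $P_l=0$. So $i\ge1$.

The degree $l+i$ part $R$ of either $P$ or $Q$ contains the monomial $s^lt^i$ and is divisible by $t^i$. The polynomials $R,\partial_sR,\dots,\partial_s^lR$ are nonzero multiples of $t^i$ in $W$. Differentiating the last one in $t$ gives $1,t,\dots,t^{i-1}\in W$. By (4),
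$$\dim W\ge(i+1)(l+1)+i(i+1)/2 .$$
If $i\ge\rho$, this is at least $\binom{\rho+2}{2}$. If $1\le i\le\rho$, use $l+1\ge2\rho+1-2i$ to bound it below by $(i+1)(2\rho+1-3i/2)$. This expression is concave in $i$, with endpoint values $4\rho-1$ and $\binom{\rho+2}{2}$. ∎

### A.7. Proof of Theorem 3.2

Let $\phi$ be the chart. After a linear change of coordinates, we may assume that $\xi=e_m$. Put $N=N(W,\xi)$, and suppose that extended LCC has order $p$.

**Step 1: a differential identity.** Take $A,A'$ from (2), with homogeneous parts $A_i,A_i'\in I$. Homogenizing gives
$$w^N=\sum_{i\le N}w^{N-i}\big(A_i(\eta)+A_i'(we_m-\eta)\big).$$
Introduce variables $\zeta$, put $\omega_l=\eta_l+\zeta_l$, and set $w=\omega_m$. Then $we_m-\eta$ equals $\zeta$ modulo $\omega_1,\dots,\omega_{m-1}$. Let $\eta$ and $\zeta$ act as derivatives in the first and second argument of a function of two points. We obtain polynomials $R_l(\eta,\zeta)$ such that
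$$\omega_m^N-\sum_{l<m}\omega_lR_l\quad\text{annihilates }W\otimes W. \tag{5}$$

**Step 2: a coding.** Let $V^\epsilon=\{y\mapsto u(\phi(\epsilon y)):u\in V\}$. Choose a basis of $V$ adapted to the order of vanishing at $\phi(0)$, and divide each element by the corresponding power of $\epsilon$. This gives a basis of $V^\epsilon$ that converges locally uniformly to a basis of $W$.

The same argument applies to the span of products $V\cdot V$, with some other polynomial limit space. In either family, a sequence that is bounded on an open box has a subsequence converging locally uniformly to an element of the limit space. Fix an integer $b$ larger than $p$, larger than all degrees in the second limit space, and larger than twice every degree in $W$.

Choose $S\subset\mathbb Z^m$ that is unisolvent for $W$, meaning that evaluation on $S$ is an isomorphism $W\to\mathbb R^S$. Since $W$ is closed under differentiation, it is translation invariant, and every translate of $S$ is unisolvent. By basis exchange, $S$ is joined to each $S+e_l$ by a chain of unisolvent subsets of $\mathbb Z^m$ in which consecutive sets differ in one point. Let $\mathcal S$ be the finite family of all sets in these chains. Divide $[0,1)^m$ into equal slabs $\Omega_\sigma$, one for each $\sigma\in\mathcal S$.

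Fix $T$. For small $\epsilon$, every set $\tau=\sigma+z$ with $\sigma\in\mathcal S$, $z\in\mathbb Z^m$ and $\|z\|_\infty\le T$ is unisolvent for $V^\epsilon$. Its Lagrange functions $\lambda^\tau_u\in V^\epsilon$, $u\in\tau$, converge to those of $W$. For $y\in\Omega_\sigma+z$, code the point $\phi(\epsilon y)$ by the anchors $\phi(\epsilon u)$, $u\in\tau$, with coefficients $\lambda^\tau_u(y)$. On the rest of $\mathcal M$, use Lemma 2.1 with $O(\epsilon^{-m})$ further anchors.

Unisolvence gives exact reconstruction and affine independence. By translation invariance of $W$, the coding is $(K\epsilon,\Lambda)$-admissible with $K$ and $\Lambda$ independent of $T$, once $\epsilon$ is small enough in terms of $T$. Take a sequence of such codings with $T\to\infty$ and $\epsilon T\to0$.

**Step 3: a limit of the weights.** Fix $L\ge1$ and put $G(y)=L^p\cos(\pi y_m/L)$. From now on, $K$ and $c$ are also independent of $L$ and $z$.

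Let $f(\phi(t))=\chi(t)\epsilon^pG(t/\epsilon)$, where $\chi$ is a fixed cutoff equal to one near $0$. Then $\|f\|_{C^p}\le K$ once $\epsilon L\le1$. Choose a predictor with error at most $K\epsilon^p$. Let $a_u\in V^\epsilon$ be its affine function at the anchor $\phi(\epsilon u)$, divided by $\epsilon^p$. Define
$$B_\tau(y',y)=\sum_{u\in\tau}\lambda^\tau_u(y')\,a_u(y).$$
For $\tau=\sigma+z$ we have $|B_\tau(y,y)-G(y)|\le K$ on $\Omega_\sigma+z$. Along a diagonal subsequence, every $B_\tau(y,y)$ therefore converges to a polynomial $q_\tau(y)$ of degree less than $b$.

The derivatives of $G$ of order $p$ are bounded by $\pi^p$. So on each unit cube, $G$ is within $K$ of a polynomial of degree less than $p$. Equivalence of norms extends the estimate from the slab to the cube:
$$|q_\tau-G|\le K\quad\text{on }z+[0,1]^m,\qquad\tau\in\mathcal S+z. \tag{6}$$

Let $\tau,\tau'$ be consecutive in one of the chains translated by $z$, and write $\tau\setminus\tau'=\{u_0\}$. The difference $B_\tau-B_{\tau'}$ vanishes when $y'\in\tau\cap\tau'$. Hence
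$$(B_\tau-B_{\tau'})(y',y)=\lambda^\tau_{u_0}(y')\,\ell(y)\quad\text{for some }\ell\in V^\epsilon.$$
The limit of $\lambda_{u_0}^\tau$ is the translate by $z$ of one of finitely many nonzero polynomials. It has modulus at least $c$ on a box of side $c$ inside $z+[0,1]^m$. Set $y'=y$ on this box and use (6). It follows that $\ell$ converges to an element of $W$ whose Taylor coefficients at $z$ are bounded by $K$.

Summing along chains shows that the limits $\beta_z=\lim(B_{S+z}-B_S)\in W\otimes W$ exist for all $z\in\mathbb Z^m$. They satisfy
$$\text{all Taylor coefficients of }\beta_{z+e_l}-\beta_z\text{ at }(z,z)\text{ are bounded by }K, \tag{7}$$
$$|\beta_z(y,y)+q_S(y)-G(y)|\le K\quad\text{on }z+[0,1]^m. \tag{8}$$

**Step 4: averaging.** Fix $\psi\in C_c^\infty(\mathbb R^m)$ with $\sum_z\psi(y-z)=1$. For a polynomial $R(\eta,\zeta)$, put
$$[R](y)=\sum_z\psi(y-z)\,(R\beta_z)(y,y).$$
Since $\sum_z\partial_l\psi(y-z)=0$, we have for any $z_0\in\mathbb Z^m$
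$$\partial_l[R]-[\omega_lR]=\sum_z\partial_l\psi(y-z)\,\big(R(\beta_z-\beta_{z_0})\big)(y,y).$$
Take $z_0$ near $y$ and use (7). This function and each of its derivatives is then bounded on $\mathbb R^m$, independently of $L$. We iterate this fact and use (5), (8), and the fact that $\omega_m^b$ annihilates $W\otimes W$. The result is
$$\Big|\partial_m^N[1]-\sum_{l<m}\partial_l[R_l]\Big|\le K,\qquad\big|\partial_m^b[R_l]\big|\le K,\qquad\big|[1]+q_S-G\big|\le K. \tag{9}$$

Let $\kappa$ be a smooth even probability density of compact support, acting by convolution in $y_m$. Let $\Delta u(y)=u(y+Le_m)-u(y)$. The operator $\Delta^b$ increases uniform norms by a factor of at most $2^b$, and it annihilates $q_S$.

Apply $\Delta^b\kappa*$ to the first expression in (9). By the third bound, we may replace $[1]$ by $G-q_S$ at the cost of an error $K$, because the $N$ derivatives can be moved onto $\kappa$. Thus
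$$\Big|\Delta^b\kappa*\partial_m^NG-\sum_{l<m}\partial_lH_l\Big|\le K,\qquad H_l=\Delta^b\kappa*[R_l].$$
By the second bound in (9), $|H_l|\le KL^b$ on $\mathbb R^m$. With $L$ fixed, average over $(y_1,\dots,y_{m-1})$ in cubes whose side tends to infinity. The terms $\partial_lH_l$ disappear, while the first term depends only on $y_m$. Since $\Delta G=-2G$, we conclude that
$$2^b\pi^NL^{p-N}\Big|\int\kappa(\theta)\cos(\pi\theta/L)\,d\theta\Big|\le K.$$
Letting $L\to\infty$ gives $p\le N$. ∎

### A.8. Proof of Theorem 3.3

*Upper bounds.* Choose a point as in Lemma 3.1, apply Theorem 3.2, and recall that $\dim W\le d+1$. For $j=\lfloor(n!(d+1))^{1/n}\rfloor$ we have
$$\binom{j+n}{n}\ge(j+1)^n/n!>d+1,$$
so Lemma 3.2(b) gives the general bound.

If $m=1$, closure under differentiation forces all degrees in $W$ to be at most $d$, and Lemma 3.2(a) gives $2d+1$. If $m=2$, then $\min_\xi N(W,\xi)$ is an odd number $2\rho'+1\ge3$, and Lemma 3.2(c) gives $\rho'\le\rho$.

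*Lower bounds.* Let $m\ge2$ and $k=\lfloor(n!d/2)^{1/n}\rfloor-n$. If $k\le0$, the claim holds because the weights $w_v=f(v)$, $g_v=0$ give order one. Otherwise, $\mathcal V_{n,k}\times\mathcal V_{m-n,k}$ lies in dimension at most $2(k+n)^n/n!\le d$. It has order $k+1$ by Theorem 3.1.

For the exact values, we also need that $\mathcal V_{m,k}$ has order $2k+1$. This is the known additive rule. It follows from the classical Hermite–Obreshkov formula
$$\sum_{j=0}^kc_j\big((-1)^ju^{(j)}(1)-u^{(j)}(0)\big)=\frac{(-1)^k}{(2k)!}\int_0^1\theta^k(1-\theta)^ku^{(2k+1)}(\theta)\,d\theta,$$
where $c_j=\frac{k!\,(2k-j)!}{(2k)!\,j!\,(k-j)!}$. Indeed, for $s,t\in[0,1]^m$ put
$$a_s(t)=b_s(t)=\sum_{j\le k}c_jD^jf(s)[t-s]^j .$$
This has degree at most $k$ in $t$, so it is affine on $\mathcal V_{m,k}$. The formula with $u(\theta)=f(s+\theta(t-s))$ gives $|a_s(t)-b_t(s)|\le K\|f\|_{C^{2k+1}}\|t-s\|^{2k+1}$, and Lemma 2.3 applies.

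The curve $\mathcal V_{1,d}\subset\mathbb R^d$ therefore has order $2d+1$, which also proves the general lower bound for $m=1$. For surfaces, $\mathcal V_{2,\rho}$ has order $2\rho+1$ in dimension $\rho(\rho+3)/2$. By Theorem 3.1, $\mathcal V_{1,2\rho-1}\times\mathcal V_{1,2\rho-1}$ has order $2\rho+1$ in dimension $4\rho-2$. ∎

### A.9. Proof of Corollary 4.1

The case $r=d$ is Theorem 3.1. Otherwise, let $O_v$ be the span of the derivatives of orders $1,\dots,p-1$ of a product chart at $v$. Derivatives that mix the two factors vanish, so $\dim O_v\le r$. Taylor's theorem gives $\operatorname{dist}(x-v,O_v)\le K\|x-v\|^p$.

Let $\Pi_v$ be the orthogonal projection onto $U_v$. By the optimality of PCA at each anchor,
$$\sum_v\sum_{x\in X}\gamma_v(x)^2\|(x-v)-\Pi_v(x-v)\|^2\le\sum_v\sum_{x\in X}\gamma_v(x)^2\operatorname{dist}(x-v,O_v)^2\le K|X|\epsilon^{2p}.$$
Replace the weights $g_v$ of Theorem 3.1 by $\Pi_vg_v$. At most $d+1$ anchors are active at each point, and $\|g_v\|\le K\|f\|_{C^p}$. By the Cauchy–Schwarz inequality, the predictor changes by at most $K\epsilon^p\|f\|_{C^p}$ in root mean square over $X$. Adding the error in Theorem 3.1 completes the proof. ∎
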